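\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\bG}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sx}{\sigma_\xi}
\newcommand{\hs}{\hat\sigma}
\newcommand{\inr}[1]{\langle #1\rangle}

\begin{document}
\title{Exact estimation error of the LASSO for every tuning parameter,\\ with Gaussian or sub-Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
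\maketitle

\begin{abstract}
We give an explicit formula for the estimation error of the LASSO. It is exact to first order throughout the range between the parametric rate and the noise level, for every signal, every diagonal covariance and every tuning parameter $\lambda\ge0$, basis pursuit included. The formula is the risk of soft thresholding at an effective level that does not depend on the signal. For Gaussian designs there is no condition on the dimension, and the same formula decides whether the LASSO is consistent. The formula remains exact for independent sub-Gaussian entries and noise with four moments, provided that $\log p\le N^{1/200}$, where $p$ is the dimension and $N$ the sample size.
\end{abstract}

Our starting point is the instance-optimal rate of Lecu\'e and Shang \cite{LS}. We remove their restrictions on the tuning parameter and on the number of large coordinates, which requires a different rate. We also replace their unspecified constants by $1+o(1)$ and go beyond Gaussian data.

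\section{Introduction}

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with all $\sigma_j>0$. Let $Z$ be an $N\times p$ matrix of independent centered entries with variance one, and let $\bX=Z\Sigma^{1/2}$ be the design matrix. We observe $y=\bX\beta^\star+\xi$, where $\beta^\star\in\bR^p$ is arbitrary. The noise $\xi\in\bR^N$ is a fixed vector for which $\|\xi\|/\sqrt N$ is close to a number $\sx>0$. Random noise independent of $Z$ is covered by conditioning. Here and below, $\|\cdot\|$ is the Euclidean norm. For $\lambda>0$ the LASSO is
\[
\hat\beta\in\operatorname*{argmin}_{\beta\in\bR^p}\Big(\frac1{2N}\|y-\bX\beta\|^2+\lambda\|\beta\|_1\Big).
\]
For $\lambda=0$ we assume $p>N$, and $\hat\beta$ minimizes $\|\beta\|_1$ subject to $\bX\beta=y$. We study
\[
\cE=\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|.
\]
A statement about $\cE$ means that a solution exists and that every solution satisfies the statement.

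\subsection{Main results}

Let $G$ be a standard Gaussian variable and $S_t(x)=\operatorname{sign}(x)(|x|-t)_+$. Define
\[
R(a,t)=\bE\big(S_t(a+G)-a\big)^2,\qquad
Q(s)=\sum_{j=1}^p\bP\Big\{|G|>\frac s{\sqrt{\sigma_j}}\Big\},\qquad
D(s)=\sum_{j=1}^pR\Big(0,\frac s{\sqrt{\sigma_j}}\Big).
\]
The function $Q$ decreases continuously from $p$ to $0$. Hence there is a unique $z>0$ with
\begin{equation}\label{eq:z}
z\Big(1-\frac{Q(z)}N\Big)=\frac{\sqrt N\lambda}{\sx}.
\end{equation}
We call $\lambda_{\rm eff}=\sx z/\sqrt N\ge\lambda$ the effective tuning parameter. It does not depend on $\beta^\star$. Our formula for the squared error is
\begin{equation}\label{eq:r}
r^2=\frac{\sx^2}N\sum_{j=1}^pR\Big(\frac{\sqrt{N\sigma_j}\,\beta_j^\star}{\sx},\frac z{\sqrt{\sigma_j}}\Big).
\end{equation}
By Lemma~\ref{lem:scalar} below, up to absolute constants,
\begin{equation}\label{eq:bv}
r^2\asymp B(\lambda_{\rm eff})+\sx^2\frac{D(z)}N,\qquad\text{where}\qquad
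B(\mu)=\sum_{j=1}^p\min\Big\{\sigma_j(\beta_j^\star)^2,\frac{\mu^2}{\sigma_j}\Big\}.
\end{equation}

\begin{Assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item \emph{Gaussian design.} The entries of $Z$ are standard Gaussian. In this case set $\Lambda=\infty$.
\item \emph{Sub-Gaussian design.} For some $K\ge2$, we have $\bE\exp(Z_{ij}^2/K^2)\le2$ for all $i,j$, and $\sum_i\xi_i^4\le K^4\sx^4N$. Moreover $\log p\le\Lambda$, where $\Lambda=N^{1/200}$.
\end{enumerate}
\end{Assumption}

The assumption involves neither $\lambda$, nor $\Sigma$, nor $\beta^\star$. The positive constants $c,C$ are absolute in the first case and depend only on $K$ in the second.

\begin{Theorem}\label{thm:exact}
Under Assumption~\ref{ass}, let $\max\{r/\sx,1/\Lambda\}\le\delta\le c$, and suppose that $\big|\|\xi\|/\sqrt N-\sx\big|\le\delta r$. Then
\[
\bP\big\{|\cE-r|\le C\delta r\big\}\ge1-C\exp\Big(-c\min\Big\{\frac{\delta^4Nr^2}{\sx^2},\Lambda\Big\}\Big).
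\]
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Let the design be Gaussian, and suppose that $\big|\|\xi\|/\sqrt N-\sx\big|\le c\min\{r,\sx\}$. Then
\[
\bP\Big\{\cE^2\ge c\big(\min\{r^2,\sx^2\}+B(\lambda)\big)\Big\}\ge1-C\exp\big(-cN\min\{r^2/\sx^2,1\}\big).
\]
\end{Theorem}

For Gaussian noise with variance $\sx^2$, the probability that the conditions on $\|\xi\|$ fail is absorbed in these bounds. Thus, in the Gaussian model,
\[
\min\{\cE,\sx\}\asymp\min\{r,\sx\}
\]
holds for every instance, with the probability given in Theorem~\ref{thm:lower}.

\begin{Corollary}\label{cor}
Consider a sequence of problems with $N\to\infty$ and $Nr^2/\sx^2\to\infty$. Let the designs be as in Assumption~\ref{ass}, with $K$ fixed. Let the $\xi_i/\sx$ be i.i.d., independent of $Z$, with a fixed law having second moment one and finite fourth moment.
\begin{enumerate}
\item If $r/\sx\to0$, then $\cE^2/r^2\to1$ in probability.
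\item For Gaussian designs, $\cE/\sx\to0$ in probability if and only if $r/\sx\to0$.
\end{enumerate}
\end{Corollary}

\begin{proof}
We have $\|\xi\|/\sqrt N-\sx=O_{\bP}(\sx/\sqrt N)$. After enlarging $K$, the fourth moment condition holds with probability tending to one. Apply Theorem~\ref{thm:exact} with $\delta\to0$ slowly enough, and Theorem~\ref{thm:lower}.
\end{proof}

Theorem~\ref{thm:exact} is proved in Section~\ref{sec:exact} for Gaussian designs and in Section~\ref{sec:subg} for sub-Gaussian designs. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\subsection{Examples}

In both examples the design and the noise are as in Corollary~\ref{cor}, and $L=\log(p/N)$ satisfies $L\to\infty$ and $L=o(N)$. We use the standard estimates $\log\bP\{|G|>t\}\sim-t^2/2$ and $R(0,t)\sim2\bP\{|G|>t\}/t^2$ as $t\to\infty$.

\begin{Example}[From basis pursuit to the critical tuning]\label{ex:iso}
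Let $\Sigma=I_p$ and $\lambda=(\alpha+o(1))\sx\sqrt{2L/N}$ with $0\le\alpha<1$. Suppose that $\beta^\star$ has $s=o(N/L)$ nonzero coordinates, each of size at least $2\sx\sqrt{L/N}$. Then
\[
\cE^2=(1+o_{\bP}(1))\,\sx^2\Big(\frac{1-\alpha}L+\frac{2sL}N\Big).
\]
\end{Example}

Indeed, $Q(z)\le N$ gives $z^2\ge(2-o(1))L$. Then \eqref{eq:z} gives $Q(z)\ge(1-\alpha-o(1))N$, so that $z^2\sim2L$ and $Q(z)/N\to1-\alpha$. In the sum \eqref{eq:r}, the zero coordinates together contribute $(2+o(1))Q(z)/z^2$. Each other coordinate contributes $(1+o(1))z^2$.

\begin{Example}[Anisotropic basis pursuit]\label{ex:spike}
Let $\lambda=0$. Let $\sigma_j=1$ for $j\le k$ and $\sigma_j=\varepsilon$ for $j>k$, where $k=o(N)$ and $\varepsilon L\to0$. For any signal supported on the first $k$ coordinates,
\[
\cE^2=(1+o_{\bP}(1))\,\sx^2\Big(\frac kN+\frac1L\Big).
\]
\end{Example}

Here $Q(z)=N$ gives $z^2/\varepsilon\sim2L$. Hence $z\to0$, and $R(a,z)\to1$ uniformly in $a$ by Lemma~\ref{lem:scalar}. The last $p-k$ coordinates are treated as in Example~\ref{ex:iso}.

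\section{What does the formula add to the theory of the LASSO?}

\subsection{Comparison with existing results}

\paragraph{The instance-optimal rate.} The closest work is \cite{LS}. For Gaussian design and noise, it proves that $\cE^2$ has the order of
\[
r_{\rm LS}^2=\sx^2|J_\star|/N+B(\lambda)+\mathrm{Var}_{J_\star^c},\qquad J_\star=\{j:\sigma_j|\beta^\star_j|>\lambda\}.
\]
The last term comes from a pure-noise calibration equation, of which \eqref{eq:z} is a simplified version. The upper bound in \cite{LS} assumes $1\le|J_\star|\le cN$ and $r_{\rm LS}^2\le c\sx^2$, together with one of the following.
\begin{enumerate}
\item The covariance is $I_p$, $N\le c|J_\star^c|$, and $\lambda\ge\sx/\sqrt N$. Values of $\lambda$ between $2^{-9}$ and $2^8$ times $\sx\sqrt{\log(e|J_\star^c|/N)/N}$ are excluded. Below this window one needs $|J_\star|\log^2(e|J_\star^c|/N)\le cN$.
\item The covariance is diagonal, $|J_\star^c|>N$, and $\lambda\ge8\sx z_N/\sqrt N$, where $Q(z_N)=N$.
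\end{enumerate}
Theorem~\ref{thm:exact} retains only the requirement that the rate be small compared with $\sx$. By Theorem~\ref{thm:lower}, this is necessary for the error to be small. Theorem~\ref{thm:lower} itself has no condition on $(\lambda,\Sigma,\beta^\star)$.

The rate $r_{\rm LS}$ is not valid in this generality. In Example~\ref{ex:iso}, take $\lambda=\sx/\sqrt N$ and $s\sim N/L^{3/2}\to\infty$. Then $r_{\rm LS}^2\asymp\sx^2/L$, whereas $\cE^2\sim2\sx^2/\sqrt L$. The bias has to be evaluated at $\lambda_{\rm eff}$.

\paragraph{Exact risk.} When $p\asymp N$, the risk is described by two coupled fixed-point equations that involve the signal \cite{BM,TAH,MM,CMW}. Han \cite{Han} obtains a fixed-point description with vanishing relative error for constrained least squares. For sparse signals and large $\lambda$, the LASSO risk is known to match that of soft thresholding at level $\lambda$ \cite{JM,BK}. For basis pursuit with isotropic Gaussian design and sufficiently sparse signals, the value $\sx^2/L$ is due to Wang, Donhauser and Yang \cite{WDY}. Kur and Pathak \cite{KP} add a second-order term, which we do not recover. Formula \eqref{eq:r} joins these two ends of the regularization path, for arbitrary signals and diagonal covariances.

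\paragraph{Non-Gaussian designs.} Universality in the proportional regime is studied in \cite{KM,PH,OT,HS,MS}. In the sparse regime, \cite{BK} gives a first-order expansion for large $\lambda$, and \cite{MP} proves universality under an incoherence condition. The sub-Gaussian interpolation bounds of \cite{KB,BS} concern $\ell_q$ norms with $q>1$. For $q=1$, universality was observed numerically in \cite{WDY}. Some growth condition on $p$ is needed: Barzilai and Shamir \cite{BS} show that basis pursuit with scaled Rademacher features can have diverging risk when $p>2N2^N$.

\subsection{Why a signal-free threshold suffices}

We describe the idea informally. In the fixed-point equations, the signal changes the effective noise variance and the number of active coordinates per observation. In units where $\sx=1$, both changes are $O(r^2)$. We ignore them and use $z$ as an approximate Lagrange multiplier. This gives a lower bound on the objective.

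The soft-thresholding vector then has slightly the wrong residual norm. When $\lambda$ is small, this discrepancy is expensive, and at $\lambda=0$ it destroys feasibility. We remove it by rescaling the active coordinates on which noise and signal have the same sign. The penalty is linear in that direction, so the correction costs only a second-order term in the Lagrangian. No solution of the coupled equations is needed.

\section{Summary and Outlook}

The scalar equation \eqref{eq:z} determines the first-order error of the LASSO for all $\lambda\ge0$, as long as $\sx/\sqrt N\ll r\ll\sx$. The formula does not describe errors above the noise level. For instance, take a Gaussian design with $\Sigma=I_p$, $p=N+1$, $\beta^\star=0$ and $\lambda=0$. Then $r\le\sx$, while $\cE^2\ge\xi^\top(ZZ^\top)^{-1}\xi$, which has the law of $\|\xi\|^2/\chi^2_2$.

We have not proved Theorem~\ref{thm:lower} for sub-Gaussian designs, and we do not treat correlated features. The exponent $1/200$ has not been optimized.

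\appendix

\section{Proof of Theorem~\ref{thm:exact} for Gaussian designs}\label{sec:exact}

By homogeneity, we take $\sx=1$ in all proofs. Put
\[
\theta=\Sigma^{1/2}\beta^\star,\quad a_j=\sqrt N\theta_j,\quad t_j=\frac z{\sqrt{\sigma_j}},\quad q=Q(z),\quad b=1-\frac qN,\quad\hs=\frac{\|\xi\|}{\sqrt N}.
\]
Then $0\le b<1$, $bz=\sqrt N\lambda$ and $Nr^2=\sum_jR(a_j,t_j)$. Let $\varepsilon_j=1$ if $\theta_j\ge0$, and $\varepsilon_j=-1$ otherwise. In this section and in Section~\ref{sec:subg}, we have $r\le\delta\le c$ and $|\hs-1|\le\delta r$, and we write
\[
\zeta=\delta^2r^2,\qquad\kappa=\delta^4Nr^2.
\]
We may assume that $\kappa$ exceeds any fixed constant, since otherwise the probability bound is void. Constants may change from line to line. They do not depend on the upper bound imposed on $\delta$, which is fixed last.

\subsection{Reformulation}

For $x\in\bR$, let $\ell_b(x)=\sup_{s\ge0}(sx-bs^2/2)$. If $b>0$, this equals $x_+^2/(2b)$. If $b=0$, it is $0$ for $x\le0$ and $+\infty$ for $x>0$. Define
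\[
f(v)=\frac1{\sqrt N}\sum_jt_j|\theta_j+v_j|,\qquad H_{Z,b}(v)=\ell_b\Big(\frac{\|\xi-Zv\|}{\sqrt N}\Big)+f(v).
\]
For every $\lambda\ge0$, the vectors $\hat v=\Sigma^{1/2}(\hat\beta-\beta^\star)$ are exactly the minimizers of $H_{Z,b}$, provided that this function is finite somewhere. In that case minimizers exist, because $H_{Z,b}$ is lower semicontinuous and coercive.

\subsection{The sequence model}

Let $h$ be a standard Gaussian vector in $\bR^p$, and let
\[
\cL(v)=\frac12\|v\|^2-\frac{\inr{h,v}}{\sqrt N}+f(v).
\]
This function is $1$-strongly convex. Its minimizer $v^\circ$ and a correction direction $w$ are given by
\[
v_j^\circ=\frac{S_{t_j}(a_j+h_j)-a_j}{\sqrt N},\qquad w_j=\frac{\varepsilon_j(\varepsilon_jh_j-t_j)_+}{\sqrt N}.
\]
Note that $\bE\|v^\circ\|^2=r^2$. If $w_j\ne0$, then $v_j^\circ=w_j$, and the $j$th term of $\cL$ equals $\frac12(v_j-w_j)^2$ plus a constant on the half-line $\varepsilon_jv_j\ge0$. Therefore
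\begin{equation}\label{eq:flat}
\|w\|\le\|v^\circ\|,\qquad\cL(v^\circ+\alpha w)=\cL(v^\circ)+\frac{\alpha^2}2\|w\|^2\quad\text{for }\alpha\ge-1.
\end{equation}
Set $m=\bE\cL(v^\circ)$ and $V=\hs-b/2+m$.

\begin{Lemma}\label{lem:seq}
With probability at least $1-Ce^{-c\kappa}$,
\[
\big|\|v^\circ\|-r\big|\le\delta r,\qquad|\cL(v^\circ)-m|\le C\zeta,\qquad
\Big|\frac{\inr{h,v^\circ}}{\sqrt N}-\frac qN\Big|+\Big|\frac{\inr{h,w}}{\sqrt N}-\frac q{2N}\Big|\le C\delta r.
\]
\end{Lemma}

\begin{proof}
The map $h\mapsto\|v^\circ\|$ is $N^{-1/2}$-Lipschitz, and $\sqrt{\kappa/N}=\delta^2r$. Gaussian concentration gives the first bound. It also shows that $\|v^\circ\|$ has $L_\kappa$ norm at most $Cr$. The gradient of $h\mapsto\min\cL$ is $-v^\circ/\sqrt N$. By \eqref{eq:pisier}, $\cL(v^\circ)-m$ has $L_\kappa$ norm at most $Cr\sqrt{\kappa/N}=C\zeta$. Markov's inequality gives the second bound.

Let $Y=G(G-t)_+$. Then $\bE Y=\bP\{G>t\}$, and \eqref{eq:tail} gives $\bP\{Y>x\}\le\bP\{G>t\}e^{-x/2}$. Hence $\bE Y^k\le2^kk!\,\bP\{G>t\}$. For any fixed signs $\epsilon_j$, Bernstein's inequality \cite[Theorem 2.10]{BLM} yields
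\[
\Big|\sum_j\epsilon_jh_j(\epsilon_jh_j-t_j)_+-\frac q2\Big|\le C(\sqrt{q\kappa}+\kappa)\le CN\delta r
\]
with probability at least $1-2e^{-\kappa}$. The choice $\epsilon_j=\varepsilon_j$ controls $\inr{h,w}$. The two constant choices of signs give $|\sum_jh_jS_{t_j}(h_j)-q|\le CN\delta r$.

It remains to treat $\Delta_j=\sqrt Nv_j^\circ-S_{t_j}(h_j)$, which satisfies $|\Delta_j|\le\min\{|a_j|,2t_j\}$. Gaussian integration by parts gives $\bE h_j\Delta_j=\bP\{|a_j+G|>t_j\}-\bP\{|G|>t_j\}$. By Lemma~\ref{lem:scalar}, the sum $\sum_jh_j\Delta_j$ has mean in $[0,CNr^2]$, and it is sub-Gaussian with variance proxy $CNr^2$. It is thus $O(N\delta r)$ with probability at least $1-2e^{-\kappa}$.
\end{proof}

On this event, for all $v$,
\begin{equation}\label{eq:radial}
\cL(v)-\cL(v^\circ)\ge\tfrac12\|v-v^\circ\|^2\ge\tfrac14(\|v\|-r)^2-\zeta.
\end{equation}

\subsection{The auxiliary problem}

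Let $g$ be a standard Gaussian vector in $\bR^N$, independent of $h$, and put
\[
A(v)=\frac{\big\|\xi+\|v\|g\big\|-\inr{h,v}}{\sqrt N}.
\]

\begin{Proposition}\label{prop:aux}
With probability at least $1-Ce^{-c\kappa}$, the conclusions of Lemma~\ref{lem:seq} hold together with the following.
\begin{enumerate}
\item For all $\|v\|\le3r$, we have $|A(v)+f(v)-\hs-\cL(v)|\le C\zeta$.
\item There is $|\alpha|\le C\delta r$ such that $\bar v=v^\circ+\alpha w$ satisfies $\|\bar v\|\le2r$ and $\ell_b(A(\bar v))+f(\bar v)\le V+C\zeta$.
\end{enumerate}
\end{Proposition}

\begin{proof}
With the stated probability, $|\|g\|^2/N-1|\le\delta^2$ and $|\inr{\xi,g}|\le N\delta^2r$. For $0\le\rho\le3r$, we then have $\|\xi+\rho g\|^2/N=\hs^2+\rho^2+O(\zeta)$. Taking square roots,
\[
\|\xi+\rho g\|/\sqrt N=\hs+\rho^2/2+O(\zeta+\delta r^3+r^4)=\hs+\rho^2/2+O(\zeta).
\]
This proves the first item. With Lemma~\ref{lem:seq}, it also gives, uniformly over $|\alpha|\le1/2$,
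\[
A(v^\circ+\alpha w)=b-\alpha\inr{h,w}/\sqrt N+O(\delta r).
\]

If $b>1/2$, take $\alpha=0$ and use $\ell_b(x)\le x-b/2+(x-b)^2/(2b)$. If $b\le1/2$, then $q\ge N/2$, so that $\inr{h,w}/\sqrt N\ge1/5$. The intermediate value theorem gives $|\alpha|\le C\delta r$ with $A(\bar v)=b$, and $\ell_b(b)=b/2$. In both cases,
\[
\ell_b(A(\bar v))\le A(\bar v)-b/2+C\zeta.
\]
By \eqref{eq:flat}, $\|\bar v\|\le2r$ and $\cL(\bar v)\le m+C\zeta$. The first item now gives the second.
\end{proof}

\subsection{End of the proof}

We apply Lemma~\ref{lem:cgmt} twice on the ball $\|v\|\le2r$. Use its upper comparison with $F=f$, and its lower comparison with $F=f-\frac14(\|\cdot\|-r)^2$. By Proposition~\ref{prop:aux} and \eqref{eq:radial}, with probability at least $1-Ce^{-c\kappa}$,
\[
\min_{\|v\|\le2r}H_{Z,b}(v)\le V+C_1\zeta,\qquad
H_{Z,b}(v)\ge V-C_1\zeta+\tfrac14(\|v\|-r)^2\quad\text{for all }\|v\|\le2r.
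\]
The convex set $\{H_{Z,b}\le V+C_1\zeta\}$ therefore meets the ball, and its points in the ball satisfy $|\|v\|-r|\le\sqrt{8C_1}\,\delta r<r$. It misses the boundary of the ball, so it is contained in the ball. It contains every minimizer, which proves the theorem for Gaussian designs.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix an absolute constant $c_0$ so small that Theorem~\ref{thm:exact} with $\delta=c_0$ gives $\cE\ge r/2$. If $r\le c_0$, the claim follows from $B(\lambda)\le B(\lambda_{\rm eff})\le Cr^2$. From now on, $r>c_0$ and $1/2\le\hs\le2$. It suffices to prove that, with probability at least $1-Ce^{-cN}$,
\begin{equation}\label{eq:goal}
B(\lambda)\le C(1+\cE^2)\qquad\text{and}\qquad\cE\ge c.
\end{equation}

\subsection{Stochastic argument}

Let $n=\xi/\|\xi\|$ and $h=Z^\top n$, a standard Gaussian vector. Let $T$ index the $\min\{N,p\}$ largest values of $|\theta_j|$. Define
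\[
\mu_j=\min\{|\theta_j|,t_j/\sqrt N\},\qquad
\chi_s(x)=\Big(\sum_j(|x_j|-st_j)_+^2\Big)^{1/2}=\max_{\|v\|\le1}\Big(\inr{x,v}-s\sum_jt_j|v_j|\Big).
\]
The function $\chi_s$ is $1$-Lipschitz, and $\bE\chi_s(h)^2=D(sz)$. Let $\alpha\in(0,1)$ be a small absolute constant, chosen at the end. The following events hold with probability at least $1-Ce^{-c\alpha^2N}$.
\begin{enumerate}
\item[(E1)] We have $y\ne0$, the matrix $Z$ has full rank, and no affine hyperplane of $\bR^N$ contains $N+1$ signed columns of $\bX$ with distinct indices.
\item[(E2)] $\|Zv\|\le4\sqrt N\|v\|$ on the span of $\bR^T$ and $\theta_{T^c}$.
\item[(E3)] $\chi_1(h)\le2\sqrt N$, and $\big(\sum_{j\in T}(\mu_j-6(\varepsilon_jh_j)_+/\sqrt N)_+^2\big)^{1/2}\ge\frac12\|\mu_T\|-\alpha$.
\item[(E4)] Let $\alpha'\in\{\alpha,2\}$. If $u$ is a unit vector with $\|u-n\|\le\alpha'$, and $\vartheta\ge0$ satisfies $\chi_\vartheta(Z^\top u)=0$, then $D(\vartheta z)\le16\alpha'^2N$ and $\chi_\vartheta(h)\le5\alpha'\sqrt N$.
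\end{enumerate}
Event (E1) holds almost surely. Event (E2) is the operator norm bound on a fixed subspace of dimension at most $N+1$. The first part of (E3) follows from $D(z)\le Q(z)\le N$ and concentration. The norm in its second part is $6N^{-1/2}$-Lipschitz in $h$, and its mean is at least $\frac12\|\mu_T\|$ by Jensen's inequality.

For (E4), let $s$ be the least nonnegative number with $D(sz)\le16\alpha'^2N$. Concentration gives $\chi_s(h)\le5\alpha'\sqrt N$, so it suffices to show that $\vartheta\ge s$. We may assume $s>0$, and then $D(sz)=16\alpha'^2N$. Apply the lower comparison in \eqref{eq:gordon} to the minimum of $\chi_s(Z^\top u)$ over unit vectors with $\|u-n\|\le\alpha'$. With independent standard Gaussian vectors $g,h'$, the auxiliary value is at least
\[
\chi_s(h')-|\inr{g,n}|-\alpha'\|g\|.
\]
This exceeds $\alpha'\sqrt N$ with the required probability. Thus $\chi_s(Z^\top u)>0$ for all such $u$, which forces $\vartheta>s$.

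\subsection{Deterministic argument}

Fix a solution, and write $x=\theta+\hat v$ and $\rho=\|\hat v\|=\cE$. There is a vector $\nu$ with $\bX^\top\nu\in\partial\|\hat\beta\|_1$ and $y-\bX\hat\beta=N\lambda\nu$. This is the optimality condition if $\lambda>0$, and linear programming duality if $\lambda=0$. Since $y\ne0$, we have $\nu\ne0$. Put $u=\nu/\|\nu\|$, $\vartheta=1/(z\|\nu\|)$ and $e=b/\vartheta$. Then
\begin{equation}\label{eq:kkt}
Z\hat v/\sqrt N=\hs n-eu,\qquad(Z^\top u)_j\in\vartheta t_j\,\partial|x_j|\quad\text{for all }j.
\end{equation}
In particular, $\chi_\vartheta(Z^\top u)=0$. By (E1), $x$ has at most $N$ nonzero coordinates. Hence $\|\theta_{T^c}\|\le\rho$ and $\|x_{T^c}\|\le2\rho$. Write $\hat v=x_{T^c}+v'$, where $v'=\hat v_T-\theta_{T^c}$. By (E2), $\|Zv'\|\le8\sqrt N\rho$.

\paragraph{The bias at level $\lambda$.} Take the inner product of the first identity in \eqref{eq:kkt} with $u$. Since $\inr{Z^\top u,x_{T^c}}\ge0$, we get $e\le2+8\rho$. If $x_j\ne0$, then $\lambda/\sqrt{\sigma_j}=e|(Z^\top u)_j|/\sqrt N$. If $x_j=0$, then $\theta_j^2=\hat v_j^2$. Therefore
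\[
B(\lambda)\le\|\theta_{T^c}\|^2+\rho^2+\frac{e^2}N\|(Z^\top u)_T\|^2\le2\rho^2+16e^2.
\]
This is the first bound in \eqref{eq:goal}. For the second, suppose that $\rho\le\alpha^2/144$. We shall contradict $r>c_0$.

\paragraph{The direction $u$ is close to $n$.} For $0<\gamma\le1$, the decomposition of $\hat v$ and \eqref{eq:kkt} give
\begin{equation}\label{eq:angle}
\inr{n-\gamma u,\hs n-eu}\le\frac1{\sqrt N}\sum_{j\notin T}(|h_j|-\gamma\vartheta t_j)|x_j|+16\rho
\le\frac{2\rho\,\chi_{\gamma\vartheta}(h)}{\sqrt N}+16\rho.
\end{equation}
For $\gamma=1$, the left side is $(\hs+e)\|n-u\|^2/2$. The right side is at most $36\rho$, by (E4) with $\alpha'=2$. Thus $\|n-u\|\le\alpha$, and (E4) with $\alpha'=\alpha$ gives
\begin{equation}\label{eq:smallD}
D(\vartheta z)\le16\alpha^2N.
\end{equation}

\paragraph{The multiplier satisfies $1/6\le\vartheta\le4$.} Suppose that $\vartheta>4$. Then $e\le1/4$. For $\gamma=1/4$, the left side of \eqref{eq:angle} is at least $(1-\gamma)(\hs-e)\ge3/16$. The right side is at most $20\rho$ by (E3), a contradiction.

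Suppose that $\vartheta\le1/2$. Lemma~\ref{lem:scalar} and \eqref{eq:smallD} give $q\le CD(z/2)\le N/2$ for small $\alpha$. Hence $b\ge1/2$, and $\vartheta=b/e\ge1/6$.

\paragraph{The variance is small.} Let $t>0$. By \eqref{eq:smallD} and $\vartheta\le4$, at most $16\alpha^2N/R(0,4t)$ indices satisfy $t_j\le t$. For the others, $R(0,t_j)\le2\bP\{|G|>t_j\}/t^2$. Since $q\le N$,
\[
D(z)/N\le16\alpha^2/R(0,4t)+2/t^2.
\]

\paragraph{The bias at level $\lambda_{\rm eff}$ is small.} We adapt the sign argument used for the bias in \cite{LS}. For each $j$, either $|\hat v_j|\ge|\theta_j|$, or $x_j$ has sign $\varepsilon_j$. In the second case, $t_j\le6\varepsilon_j(Z^\top u)_j$. In both cases,
\[
\mu_j-6(\varepsilon_jh_j)_+/\sqrt N\le|\hat v_j|+6|(Z^\top(u-n))_j|/\sqrt N.
\]
By (E2) and (E3), $\|\mu_T\|\le2\rho+50\alpha$. Also $\|\mu_{T^c}\|\le\rho$. Since $B(\lambda_{\rm eff})=\|\mu\|^2$, \eqref{eq:bv} gives
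\[
r^2\le C\big(\alpha^2+\alpha^2/R(0,4t)+t^{-2}\big).
\]
Choose $t$ large and then $\alpha$ small, so that the right side is below $c_0^2$. This contradiction proves \eqref{eq:goal}.\qed

\section{Technical Background}

\subsection{Gaussian inequalities and the convex Gaussian min--max theorem}

We use Gaussian concentration and the standard tail bounds for sums of independent sub-Gaussian variables and of their squares \cite{BLM,Ve}. We also use the Maurey--Pisier inequality \cite{Pi}: for a locally Lipschitz function $F$, a standard Gaussian vector $h$ and $k\ge2$,
\begin{equation}\label{eq:pisier}
\|F(h)-\bE F(h)\|_{L_k}\le C\sqrt k\,\big\|\|\nabla F(h)\|\big\|_{L_k}.
\end{equation}

Let $\bG$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors. For compact sets $\cV,\mathcal U$ and a continuous function $\psi$, put
\[
\mathsf P=\min_{v\in\cV}\max_{u\in\mathcal U}\{\inr{u,\bG v}+\psi(v,u)\},\qquad
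\mathsf A=\min_{v\in\cV}\max_{u\in\mathcal U}\{\|v\|\inr{g,u}+\|u\|\inr{h,v}+\psi(v,u)\}.
\]
Gordon's inequality \cite{Go}, in the form of \cite[Theorem 6.1]{TAH}, states that for all $x\in\bR$,
\begin{equation}\label{eq:gordon}
\bP\{\mathsf P<x\}\le2\bP\{\mathsf A\le x\},\qquad\bP\{\mathsf P>x\}\le2\bP\{\mathsf A\ge x\}.
\end{equation}
The second inequality requires convex sets and a convex--concave $\psi$.

\begin{Lemma}\label{lem:cgmt}
Let $\cV\subset\bR^p$ be compact, let $F$ be continuous, and let $b\ge0$ be arbitrary. Put $\mathsf M=\min_{v\in\cV}\{\ell_b(\|\xi-\bG v\|/\sqrt N)+F(v)\}$. Then
\[
\bP\{\mathsf M<x\}\le2\bP\big\{\min_{\cV}(A-b/2+F)\le x\big\}.
\]
If $\cV$ and $F$ are convex, then also $\bP\{\mathsf M>x\}\le2\bP\{\min_{\cV}(\ell_b(A)+F)\ge x\}$.
\end{Lemma}

\begin{proof}
The loss is the supremum over $u\in\bR^N$ of $\inr{u,\xi-\bG v}/\sqrt N-b\|u\|^2/2$. Restrict the supremum to $\|u\|\le S$, and call the resulting value $\mathsf M_S$. By symmetry of $h$, the corresponding auxiliary value has the law of
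\[
\min_{v\in\cV}\max_{0\le s\le S}\{sA(v)-bs^2/2+F(v)\}.
\]
The choice $S=1$ and \eqref{eq:gordon} give the first claim. For every $S$, this auxiliary value is at most $\min_{\cV}(\ell_b(A)+F)$. By compactness, $\mathsf M_S\uparrow\mathsf M$ as $S\to\infty$. This gives the second claim.
\end{proof}

\subsection{Soft-thresholding calculations}

Write $\pi(t)=\bP\{|G|>t\}$. Shifting the Gaussian density gives
\begin{equation}\label{eq:tail}
\pi(t+u)\le\pi(t)e^{-tu-u^2/2}\qquad(t,u\ge0).
\end{equation}
The following estimates are classical in the analysis of thresholding; see \cite{DJ}.

\begin{Lemma}\label{lem:scalar}
For $a\in\bR$ and $t\ge0$:
\begin{enumerate}
\item $\max\{R(0,t),c\min(a^2,1+t^2)\}\le R(a,t)\le\min\{R(0,t)+a^2,1+t^2\}$. In particular, $R(a,t)\asymp R(0,t)+\min(a^2,t^2)$.
\item $0\le\bP\{|a+G|>t\}-\pi(t)\le\min(a^2,1)$.
\item $\pi(t)^2\le R(0,t)\le\pi(t)\le2(1+t^2)R(0,t)$. Moreover, $t^2R(0,t)\le2\pi(t)$ and $\pi(t)\le CR(0,t/2)$.
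\end{enumerate}
\end{Lemma}

\begin{proof}
By symmetry, let $a\ge0$. We have $\partial_aR(a,t)=2a\,\bP\{|a+G|\le t\}\in[0,2a]$ and $R(\infty,t)=1+t^2$. On $\{G\le-1\}$, we have $|S_t(a+G)-a|\ge\min(a,1+t)$. These facts give the bounds in item 1. The equivalence follows because $R(0,t)\ge c$ for $t\le1$.

The function $a\mapsto\bP\{|a+G|>t\}$ is even, is minimal at $0$, and has second derivative at most $1$. This gives item 2.

The identity $\pi(t)=\bE|G|(|G|-t)_+$ gives $R(0,t)\le\pi(t)$. By Cauchy--Schwarz, it also gives $\pi(t)^2\le R(0,t)\,\bE[G^2\mathbf 1_{|G|>t}]$. The last expectation is at most $1$, and it is at most $2t^2\pi(t)+2R(0,t)\le2(1+t^2)\pi(t)$. Next, $R(0,t)=\int_0^\infty2u\,\pi(t+u)\,du\le2\pi(t)/t^2$ by \eqref{eq:tail}. Finally, $R(0,t/2)\ge\pi(t)/4$ for $t\ge1$, and $R(0,t/2)\ge c$ for $t\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact} for sub-Gaussian designs}\label{sec:subg}

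We keep the notation of Section~\ref{sec:exact}. Constants may now depend on $K$, and we may assume that $N=\Lambda^{200}$ exceeds any such constant. Note that $\zeta\ge r^2\Lambda^{-2}$ and $Nr^2\ge1$. Put
\[
b'=\max\{b,\Lambda^{-8}\}.
\]
We reduce the problem to a finite set, compare $Z$ with $\bG$ on that set for the loss $\ell_{b'}$, and then return to $\ell_b$.

\subsection{Reduction to a finite set}

\begin{Lemma}\label{lem:cheap}
If $b\le1/2$, then $r^2\ge c/\Lambda$, and at least $N/(16r^2)$ indices satisfy $t_j\le2\sqrt\Lambda$.
\end{Lemma}

\begin{proof}
The indices with $t_j>2\sqrt\Lambda$ contribute at most $pe^{-2\Lambda}\le1$ to $q\ge N/2$. So the others satisfy $\sum\pi(t_j)\ge N/4$, while $\sum R(0,t_j)\le Nr^2$. The first claim follows from $\pi(t)\le2(1+t^2)R(0,t)$. The second follows from $\pi(t)^2\le R(0,t)$ and Cauchy--Schwarz.
\end{proof}

In particular, if $b'\ne b$, then $\zeta\ge c\Lambda^{-3}$. So $b'-b\le\zeta$ in all cases.

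Let $J=\{j:|a_j|>1\}$. By Lemma~\ref{lem:scalar}, $|J|\le CNr^2$. Define
\[
\varphi(v)=\frac{\Lambda^{-3}}{\sqrt N}\sum_{j\notin J}|\theta_j+v_j|,\qquad\cD=\{v:\|v\|\le2r,\ \varphi(v)\le r^2\}.
\]
Let $\omega=\Lambda^{-13}/\sqrt N$ and $n_0=Nr^2\Lambda^{16}$. Let $\cN$ be the set of vectors $v$ with $\|v\|\le3r$ such that $\theta+v$ belongs to $\omega\mathbb Z^p$ and has at most $7n_0$ nonzero coordinates. Each coordinate takes at most $N$ values on $\cN$, so
\begin{equation}\label{eq:entropy}
\log|\cN|\le7n_0\log(1+pN)\le CNr^2\Lambda^{17}.
\end{equation}
The next lemma is a stratified form of Maurey's sampling argument.

\begin{Lemma}\label{lem:round}
For every $v\in\cD$ there is a random vector $v'\in\cN$ with $\|v'-v\|^2\le\zeta$, $\bE f(v')=f(v)$ and $\bE\varphi(v')=\varphi(v)$. For every fixed matrix $W$ whose columns have norm at most $\sqrt{2N}$, it satisfies $\bE H_{W,b'}(v')\le H_{W,b'}(v)+5\zeta$.
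\end{Lemma}

\begin{proof}
Write $|\theta_j+v_j|/\omega=k_j+\mathsf p_j$, with $k_j$ an integer and $0\le\mathsf p_j<1$. Since $\varphi(v)\le r^2$,
\[
|\{j:k_j\ne0\}|+\sum_j\mathsf p_j\le2|J|+n_0\le2n_0.
\]
Split the indices greedily into consecutive groups, in each of which the $\mathsf p_j$ sum to at most one. Two consecutive groups have total mass above one, so there are at most $5n_0$ groups.

Independently in each group, select at most one index, with index $j$ having probability $\mathsf p_j$. Round the selected coordinates of $\theta+v$ away from zero and all others toward zero, on the grid $\omega\mathbb Z$. Call the result $\theta+v'$. It has at most $7n_0$ nonzero coordinates. Moreover $\bE v'=v$, and $\bE|\theta_j+v'_j|=|\theta_j+v_j|$ for all $j$.

Each group contributes at most $2\omega^2$ to $\|v'-v\|^2$. Thus $\|v'-v\|^2\le10r^2\Lambda^{-10}\le\zeta$, and $v'\in\cN$. By independence of the groups, $\bE\|W(v'-v)\|^2\le5n_0\cdot2N\omega^2$. Dividing by $2Nb'$ gives at most $5r^2\Lambda^{-2}\le5\zeta$.
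\end{proof}

\subsection{Universality of the minimum}

\begin{Proposition}\label{prop:univ}
For every $F:\cN\to\bR$ there is a number $\mathsf m_F$, not depending on the law of $Z$, such that
\[
\Big|\min_{v\in\cN}\Big\{\frac{\|\xi-Zv\|^2}{2Nb'}+F(v)\Big\}-\mathsf m_F\Big|\le C\zeta
\]
with probability at least $1-Ce^{-c\min\{\kappa,\Lambda\}}$. Since $K\ge2$, this applies also to $Z=\bG$.
\end{Proposition}

The proof uses Lindeberg's replacement method with a soft minimum \cite{Ch,KM}. The idea of leaving the columns that carry large coordinates unreplaced comes from Oymak and Tropp \cite{OT}; see also \cite{MS}. Here all errors must be small relative to $r^2$, which may be of order $1/N$. For this reason we compare Laplace transforms.

\begin{proof}
Put $M_0=1+r\sqrt\Lambda$, and $M_i=2|\xi_i|+2M_0$ for $1\le i\le N$. Choose even $C^3$ functions $\psi_i$ such that
\[
\psi_i(x)=x^2/2\ \text{ for }|x|\le M_i,\qquad|\psi_i'|\le2M_i,\qquad0\le\psi_i''\le1,\qquad|\psi_i'''|\le1.
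\]
To construct them, let $\psi_i''$ decrease smoothly from $1$ to $0$ on $[M_i,2M_i]$. For a finite set $\cV$ in the ball of radius $3r$, a function $F$ on $\cV$, a matrix $W$ with rows $W_i$, and $x\in\bR^N$, define
\[
\Phi(v)=\frac1{Nb'}\sum_{i=1}^N\psi_i(x_i-\inr{W_i,v})+F(v),\qquad\Psi(W,x)=\min_{v\in\cV}\Phi(v).
\]
Let $\Gamma=2(\sum_{i=1}^NM_i^2)^{1/2}/(\sqrt Nb')$, so that $1\le\Gamma\le C\Lambda^{17/2}$. The function $\Psi$ is $\Gamma/\sqrt N$-Lipschitz in $x$. It is $3r\Gamma/\sqrt N$-Lipschitz in $W$ for the Frobenius norm.

Set $\kappa'=\kappa/\Gamma^2$. If $b>1/2$ and $r^2\le1/\Lambda$, then $\Gamma\le C$. Otherwise $r^2\ge c/\Lambda$, by Lemma~\ref{lem:cheap}. Hence
\begin{equation}\label{eq:kappa}
\kappa'\ge cr^2\Lambda^{179}\qquad\text{and}\qquad\kappa'\ge c\min\{\kappa,\Lambda\}.
\end{equation}

\emph{Step 1: the truncation is inactive.} Let $x$ be fixed with $|x_i|\le M_i-M_0$ for all $i$, and let $W$ be $Z$ or $\bG$. We claim that, with probability at least $1-2Ne^{-c\Lambda}$, the value $\Psi(W,x)$ does not change when every $\psi_i$ is replaced by $t\mapsto t^2/2$.

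Let $v^*$ minimize $\Phi$, and let $v^{(i)}$ minimize $\Phi$ without its $i$th summand. Ties are broken by a fixed ordering. Comparing the two minimizers gives
\[
\psi_i(x_i-\inr{W_i,v^*})\le\psi_i(x_i-\inr{W_i,v^{(i)}}).
\]
Since $v^{(i)}$ is independent of $W_i$, we have $|\inr{W_i,v^{(i)}}|\le M_0$ with probability at least $1-2e^{-c\Lambda}$. If this holds for all $i$, then every residual of $v^*$ lies in the range where $\psi_i$ is quadratic. As $\psi_i(t)\le t^2/2$ everywhere, the claim follows.

\emph{Step 2: vectors with small coordinates.} Let $\eta=\Lambda^{-80}$. Suppose that $|\cV|\le|\cN|$ and that $\|v\|_\infty\le\eta$ on $\cV$. We claim that, for every fixed $x$,
\begin{equation}\label{eq:lind}
\bP\{|\Psi(Z,x)-\bE\Psi(\bG,x)|>C\zeta\}\le2e^{-\kappa'}.
\end{equation}
Let $\tau=N\Lambda^{19}$, $\cZ=\sum_{v\in\cV}e^{-\tau\Phi(v)}$ and $\widetilde\Psi=-\tau^{-1}\log\cZ$. By \eqref{eq:entropy}, $|\widetilde\Psi-\Psi|\le C\zeta$. Put $\Theta_i=2M_i\tau/(Nb')\le2M_i\Lambda^{27}$. The fourth moment condition gives $\max_iM_i\le C\Lambda^{50}$ and $\sum_iM_i^3\le CN\Lambda^{3/2}$. Hence
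\begin{equation}\label{eq:budget}
\eta\max_i\Theta_i\le1,\qquad\frac{\eta r^2}\tau\sum_i\Theta_i^3\le Cr^2\Lambda^{-16}\le\zeta.
\end{equation}

Fix $|s|\le\tau$, and let $U=e^{s\widetilde\Psi}=\cZ^{-s/\tau}$. Define
\[
U_j=U\,\cZ^{-1}\sum_{v\in\cV}|v_j|^3e^{-\tau\Phi(v)},\qquad\text{so that}\qquad\sum_jU_j\le9\eta r^2U.
\]
For $k=1,2,3$, the $k$th derivative of $\tau\Phi(v)$ in $W_{ij}$ is bounded by $(\Theta_i|v_j|)^k$. The chain rule and H\"older's inequality give
\[
|\partial_{ij}^3U|\le C(|s|/\tau)\,\Theta_i^3U_j.
\]
By \eqref{eq:budget}, changing $W_{ij}$ by $t$ multiplies each weight $e^{-\tau\Phi(v)}$ by a factor in $[e^{-|t|},e^{|t|}]$. It therefore multiplies $U_j$ by a factor in $[e^{-3|t|},e^{3|t|}]$.

For $\gamma\in[0,1]$, let $W^\gamma$ take each entry independently from $Z$ with probability $\gamma$, and from $\bG$ otherwise. Let $W^\gamma_{ij\to t}$ be this matrix with its $(i,j)$ entry set to $t$. Then
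\[
\frac d{d\gamma}\bE U(W^\gamma)=\sum_{i,j}\bE\big[U(W^\gamma_{ij\to Z_{ij}})-U(W^\gamma_{ij\to\bG_{ij}})\big].
\]
Expand each term to second order around the value $0$ of that entry. The first two moments agree, and $\bE|Z_{ij}|^3e^{3|Z_{ij}|}\le C$. So the $(i,j)$ term is at most $C(|s|/\tau)\Theta_i^3\,\bE U_j(W^\gamma_{ij\to0})$ in absolute value. By independence and Jensen's inequality, $\bE U_j(W^\gamma)\ge e^{-3}\bE U_j(W^\gamma_{ij\to0})$. Summing and using \eqref{eq:budget}, we obtain
\[
\Big|\frac d{d\gamma}\log\bE U(W^\gamma)\Big|\le C|s|\zeta.
\]
Integrating in $\gamma$ and applying Gaussian concentration to $\Psi(\bG,x)$ gives
\[
\log\bE\exp\big(s(\Psi(Z,x)-\bE\Psi(\bG,x))\big)\le C|s|\zeta+\frac{9s^2r^2\Gamma^2}{2N}.
\]
Take $s=\pm N\delta^2/\Gamma^2$. Then $|s|\zeta=\kappa'$, and the right side is at most $C\kappa'$. Markov's inequality proves \eqref{eq:lind}.

\emph{Step 3: large coordinates.} The large part of $v\in\cN$ is the vector $u=(v_j\mathbf 1_{|v_j|>\eta})_j$. It has at most $9r^2/\eta^2$ nonzero coordinates. So the number of possible large parts is at most $\exp(Cr^2\Lambda^{161})$.

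For each of them, let $\cV_u$ consist of the vectors $v-u$, where $v\in\cN$ has large part $u$. Let $\Psi_u$ be the minimum associated with $\cV_u$ and $F(u+\cdot)$. The truncated minimum over $\cN$ equals
\[
\min_u\Psi_u(Z,\xi-Zu).
\]
The function $\Psi_u(Z,\cdot)$ uses only the columns outside the support of $u$, so it is independent of $Zu$.

Fix $u$. Obtain $x$ from $\xi-Zu$ by clipping the coordinates of $Zu$ to $[-M_0,M_0]$, and put $x_u^\circ=\xi\sqrt{1+\|u\|^2/\hs^2}$. With probability at least $1-Ce^{-c\kappa'}$,
\begin{equation}\label{eq:clip}
\|\xi-Zu-x\|+\big|\|x\|-\|x_u^\circ\|\big|\le C\zeta\sqrt N/\Gamma.
\end{equation}
Indeed, the coordinates of $Zu$ are independent and centered, with variance $\|u\|^2$ and sub-Gaussian norm at most $Cr$. Hence
\[
\bE\exp\big(c(|(Zu)_i|-M_0)_+^2/r^2\big)\le1+2e^{-c\Lambda}\le1+1/N,
\]
and Markov's inequality bounds the first term of \eqref{eq:clip}. Hoeffding's and Bernstein's inequalities bound $|\inr{\xi,Zu}|$ and $|\|Zu\|^2-N\|u\|^2|$ by $N\zeta/\Gamma$. Together these estimates bound the second term.

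Condition on $Zu$ satisfying \eqref{eq:clip}, and let $\tilde x=\xi\|x\|/\|\xi\|$. Step 1 applies to both $x$ and $\tilde x$. By rotation invariance of $\bG$, the two untruncated Gaussian minima have the same law. So the laws of $\Psi_u(\bG,x)$ and $\Psi_u(\bG,\tilde x)$ are within $1/4$ in total variation. Both have standard deviation at most $3r\Gamma/\sqrt N=3\zeta/\sqrt{\kappa'}\le C\zeta$. Their means therefore differ by at most $C\zeta$.

Combine this with \eqref{eq:lind}, \eqref{eq:clip} and the Lipschitz bound in $x$. With probability at least $1-Ce^{-c\kappa'}$,
\[
|\Psi_u(Z,\xi-Zu)-\bE\Psi_u(\bG,x_u^\circ)|\le C\zeta.
\]
By \eqref{eq:kappa}, a union bound over $u$ only changes the constant $c$. Set $\mathsf m_F=\min_u\bE\Psi_u(\bG,x_u^\circ)$. A last application of Step 1, with $\cV=\cN$ and $x=\xi$, completes the proof.
\end{proof}

\subsection{End of the proof}

\paragraph{The Gaussian values.} In the sequence model, let $I=\{j:|a_j+h_j|>t_j-\Lambda^{-3}\}$. For $t_j\le2\sqrt\Lambda$, the Mills ratio bound and Lemma~\ref{lem:scalar} give
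\[
\pi((t_j-\Lambda^{-3})_+)\le C\pi(t_j)\le C\Lambda R(0,t_j).
\]
The corresponding probabilities for the other indices sum to at most one. By items 1 and 2 of Lemma~\ref{lem:scalar}, $\bE|I|\le C\Lambda Nr^2$. So $|I|\le C\Lambda Nr^2$ with probability at least $0.99$. On this event, for $\|v\|\le3r$, the indices in $I\setminus J$ contribute to $\varphi(v)$ at most
\[
\Lambda^{-3}\big(|I|/N+3r\sqrt{|I|/N}\big)\le C\zeta.
\]
For $j\notin I$, we have $\theta_j+v_j^\circ=0$ and $w_j=0$. Moreover, the $j$th term of $\cL(v)-\cL(v^\circ)$ is at least $\frac12(v_j-v_j^\circ)^2+\Lambda^{-3}|\theta_j+v_j|/\sqrt N$. Consequently, on the event of Proposition~\ref{prop:aux}, we have $\bar v\in\cD$ and
\[
\cL(v)-\varphi(v)\ge m+\tfrac14(\|v\|-r)^2-C\zeta\qquad\text{for all }\|v\|\le3r.
\]

Let $F^-=f-\varphi-\frac14(\|\cdot\|-r)^2$. Apply the lower comparison of Lemma~\ref{lem:cgmt} to $(\cN,F^-,b')$. Apply the upper comparison to $(\cD,f,b)$, followed by $\ell_{b'}\le\ell_b$ and Lemma~\ref{lem:round}. With probability at least $0.9$,
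\[
\min_{v\in\cN}\Big\{\frac{\|\xi-\bG v\|^2}{2Nb'}+F^-(v)\Big\}\ge V-C\zeta,\qquad\min_{v\in\cN}H_{\bG,b'}(v)\le V+C\zeta.
\]
Proposition~\ref{prop:univ}, applied to $\bG$, now gives $\mathsf m_{F^-}\ge V-C\zeta$ and $\mathsf m_f\le V+C\zeta$.

\paragraph{Transfer to $Z$.} Work on the events of Proposition~\ref{prop:univ} for $F^-$ and $f$. Assume also that all columns of $Z$ have norm at most $\sqrt{2N}$, which fails with probability at most $2pe^{-cN}$. On $\cN$, we have $H_{Z,b'}\ge V-C\zeta+\varphi+\frac14(\|\cdot\|-r)^2$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:final}
H_{Z,b}(v)\ge H_{Z,b'}(v)\ge V-C\zeta+\varphi(v)+\tfrac18(\|v\|-r)^2\qquad\text{for all }v\in\cD\cup\cN.
\end{equation}
There is also $v_1\in\cN$ with $H_{Z,b'}(v_1)\le V+C\zeta$. By \eqref{eq:final}, $\varphi(v_1)\le C\zeta$ and $|\|v_1\|-r|\le C\delta r$. In particular, $v_1\in\cD$.

\paragraph{Return from $b'$ to $b$.} Suppose that $b<b'=\Lambda^{-8}$. Every $v$ satisfies $m\le\bE\cL(v)=\frac12\|v\|^2+f(v)$. Hence $H_{Z,b'}(v_1)-f(v_1)\le2$, that is,
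\[
\|\xi-Zv_1\|\le2\Lambda^{-4}\sqrt N.
\]
An $n\times N$ matrix with independent centered isotropic rows of sub-Gaussian norm at most $C$ has least singular value at least $\sqrt n-C'\sqrt N$, with probability at least $1-2e^{-N}$ \cite[Theorem 4.6.1]{Ve}. Take $n=\lceil(C'+1)^2N\rceil$. Since $r\le c$, Lemma~\ref{lem:cheap} provides a fixed set of $n$ columns with $t_j\le2\sqrt\Lambda$. Apply the singular value bound to their transpose.

We obtain a vector $\Delta$ supported on these columns, with $Z\Delta=\xi-Zv_1$ and $\|\Delta\|\le2\Lambda^{-4}$. Adding $\Delta$ to $v_1$ changes each of $f$, $\varphi$ and $\|\cdot\|$ by at most $C\Lambda^{-7/2}\le C\zeta$. It also makes the residual zero. Thus $v_1+\Delta\in\cD$ and $H_{Z,b}(v_1+\Delta)\le V+C\zeta$.

\paragraph{Conclusion.} In all cases, for a suitable constant $C_2$, the convex set $\{H_{Z,b}\le V+C_2\zeta\}$ meets $\cD$. By \eqref{eq:final}, its points in $\cD$ satisfy
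\[
\varphi(v)\le C\zeta<r^2\qquad\text{and}\qquad\big|\|v\|-r\big|\le C\delta r<r.
\]
So it misses the boundary of $\cD$ and is contained in $\cD$. It contains every minimizer of $H_{Z,b}$, which proves Theorem~\ref{thm:exact}.\qed

\end{document}
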